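# No spurious local minima in overparameterized convolutional and multiclass networks with a generic activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicating a hidden unit can turn a poor minimum of a narrow network into a local minimum of an arbitrarily wide one. We determine when such minima can occur in smooth networks of any depth. The activation of the first hidden layer is perturbed by an arbitrarily small random analytic function, shared by all units and samples. For any analytic loss, any fixed labels and almost all inputs, the matrix of output errors then has rank at most one at every local minimum of an overparameterized network. If the first layer is convolutional, this matrix is zero. Hence, for a convex loss, all local minima of a sufficiently wide convolutional network are global. With one hidden layer, scalar output and small filters, barely more parameters than samples suffice. Wide fully connected classifiers with three or more classes have no local minima, while those with two classes can have them.

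## 1 Introduction

Whether overparameterization removes non-global local minima is an old question. Yu and Chen [17] claimed that it does for sigmoid networks with as many hidden units as samples. Ding, Li and Sun [1] refuted the claim and gave counterexamples of any depth and width. They left open whether some further condition, such as a random perturbation, can restore it.

This paper approaches the question through *embeddings* of narrow networks into wide ones. Fukumizu and Amari [4] showed that, for scalar output, unit replication can embed a minimum as a minimum; see [2, 13] for extensions. Fukumizu, Yamaguchi, Mototake and Tanaka [5] found different behavior for several outputs. Their Hessian contains an off-diagonal block $F$, which produces a saddle point when it is nonzero. For scalar output, stationarity makes $F$ vanish at every unit with nonzero output weight. For several outputs, $F\ne O$ is a hypothesis of their Theorem 5(i). We show that this mechanism operates generically, and that it controls every local minimum of an overparameterized network, however degenerate. We also show that weight sharing has the same effect as several outputs.

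Earlier positive results are of three kinds. Nguyen and Hein [10, 11] prove optimality of stationary points that satisfy rank or nondegeneracy conditions, which leaves out embedded minima. Other works exclude bad valleys or basins [8, 12, 16], but allow flat local minima. The third kind uses quadratic activation [14], an added exponential unit with a regularizer [7, 9], or independent multiplicative noise for every unit and sample [15]. The last of these, which treats differentiable minima of piecewise linear networks, is closest to ours in spirit. Our perturbation only selects an activation function. The model remains an ordinary network with all its embeddings, and the minima of [4] survive it.

The main contributions are the following.

- For almost every activation and input, we prove an inequality between the redundancy of the first layer and the rank of the errors at local minima (Theorem 6).
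- Overparameterized convolutional networks of any depth have no spurious local minima (Corollary 8).
- In overparameterized fully connected networks of any depth, every local minimum fits all output directions but one. With three or more classes, the cross-entropy has no local minimum (Corollary 9).
- The remaining rank-one case occurs on an open set of inputs, for all small perturbations (Proposition 10).

Complete proofs of the technical statements are in the Supplements.

## 2 Neural networks and redundant units

Consider layers $q=0,\dots,J$ with $J\ge2$, where layer $0$ is the input and layer $J$ the output. Layer $q$ has $H_q$ units (channels), each evaluated on a finite nonempty set of sites $S_q\subset\mathbb Z^k$. For $q\geq1$ it has a finite nonempty window $O_q\subset\mathbb Z^k$ and an integer stride $\rho_q\ge1$, with $\rho_qS_q+O_q\subset S_{q-1}$. The output has $S_J=\{0\}$ and $H_J=M$.

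A dense layer is the case $S_q=\{0\}$, $O_q=S_{q-1}$. The network is *fully connected* if all $S_q$ and $O_q$ equal $\{0\}$.

Let $X=(x_1,\dots,x_n)$ be the inputs. Let $a^q_{\nu,p,i}$ be the value of unit $i$ of layer $q$ at site $p$ for sample $\nu$, so that $a^0=X$. The matrix $A_q$ has one row for each pair $(\nu,p)$ with $p\in S_q$, namely
$$\bigl((a^{q-1}_{\nu,\rho_qp+o,i})_{o\in O_q,\ i\le H_{q-1}},\ 1\bigr).$$
With weight matrices $W_q$, which include the biases, the network is defined by
$$Z_q=A_qW_q\quad(1\le q\le J),\qquad a^q=\sigma_q(Z_q)\quad(1\le q<J).$$
The rows $f_\nu$ of $Z_J$ are the outputs. The training error and the *error matrix* are
$$L=\sum_{\nu=1}^n\ell(y_\nu,f_\nu),\qquad R=\frac{\partial L}{\partial Z_J}\in\mathbb R^{n\times M}.$$
The labels $y_\nu$ are arbitrary and fixed, and $\ell(y,\cdot)$ is real analytic on $\mathbb R^M$. All weights are trained. Local minima need not be strict.

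### 2.1 Generic activation

Fix real analytic functions $\sigma,\sigma_2,\dots,\sigma_{J-1}$ on $\mathbb R$ with positive derivatives, such as tanh, the logistic function or softplus. Fix $0<\varepsilon\le1$. The first hidden layer uses
$$\sigma_1(z)=\sigma(z)+\sum_{m=0}^\infty\gamma_m\,h(z)^m,\qquad h=\tanh\circ\,\sigma, \tag{1}$$
where the $\gamma_m$ are independent and uniform on $[-\varepsilon4^{-m},\varepsilon4^{-m}]$. They are drawn once and are not trained. The function $\sigma_1$ is analytic, and
$$|\sigma_1-\sigma|\le\tfrac43\varepsilon,\qquad |\sigma_1'-\sigma'|\le\tfrac49\varepsilon\,\sigma'.$$
In particular $\sigma_1'>0$. "Almost every $(X,\gamma)$" refers to the product of Lebesgue measure and the law of $\gamma$.

### 2.2 Redundancy

For a hidden layer $q$, a vector of $\ker A_{q+1}$ can be added to any column of $W_{q+1}$ without changing any value on the training data. For a unit $j$ of layer $q$, let $K_{q,j}\subset\mathbb R^{O_{q+1}}$ be the projection of this kernel on the coordinates $(o,j)$, $o\in O_{q+1}$. The *redundancy* of the layer is
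$$\kappa_q=\max_j\dim K_{q,j}.$$
Unit replication and inactive units, in the sense of [5], both give $\kappa_q=|O_{q+1}|$. A wide layer is redundant at every parameter.

**Proposition 1.** *Let $r\ge0$ be an integer. If $(|O_{q+1}|-r)H_q\ge n|S_{q+1}|$, then $\kappa_q\ge r+1$ everywhere.*

Indeed, counting rows and columns gives $\dim\ker A_{q+1}\ge rH_q+1$. The constant column is nonzero, so the kernel injects into $\bigoplus_jK_{q,j}$.

## 3 Minima with redundant units

Write $W=W_1$, with columns $w_j$, and let $\vartheta$ collect the other weights. The matrix $A_1$ has $N=n|S_1|$ rows $u_i=(\bar u_i,1)\in\mathbb R^D$, where $\bar u_i$ is an input patch and $D=|O_1|H_0+1$. Then
$$L=\Psi(T,\vartheta),\qquad T=\sigma_1(A_1W), \tag{2}$$
for an analytic function $\Psi$ that depends on neither $X$ nor $\gamma$.

### 3.1 Stationary properties along the flat subset

Points near a local minimum that have the same error are also local minima, and hence stationary. This familiar observation (see, e.g., [4, 6]) is applied here in all layers at once.

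**Lemma 2.** *Suppose that $\kappa_q\ge1$ for all hidden layers and that $\kappa_1\operatorname{rank}R\ge2$. There are a first-layer unit $j$ and a subspace $\mathcal V\subset\mathbb R^N$ with $\dim\mathcal V\ge2$, both determined by $(T,\vartheta)$ alone, with the following property. If $(W,\vartheta)$ is a local minimum, then*
$$\sum_{i=1}^N\pi_i\,\sigma_1'(w_j\cdot u_i)\,u_i=0\qquad\text{for all }\pi\in\mathcal V. \tag{3}$$

For a fully connected network with one hidden layer, Eq. (3) is the condition $F=O$ of [5].

### 3.2 Deformation of a minimum point

Eq. (3) imposes more conditions than the unit has weights. This alone proves nothing, because the other weights might adjust to satisfy them. The implicit function theorem is also unavailable, since the minimum is degenerate. The next lemma replaces it.

**Lemma 3.** *Let $L(\theta,\eta)$ be real analytic on $\mathbb R^a\times\mathbb R^b$, and let $E(\eta)\subset\mathbb R^a$ be a semialgebraic family of linear subspaces. Call $(\theta,\eta)$ $E$-stationary if $\theta\in E(\eta)$ and $\nabla_\theta L(\theta,\eta)\perp E(\eta)$. The following holds for almost every $\eta_0$.*

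*If $\theta_0\in E(\eta_0)$ is a local minimum of $L(\cdot,\eta_0)$ on $\mathbb R^a$, then for every $E$-stationary pair $(\theta,\eta)$ close enough to $(\theta_0,\eta_0)$, the point $\theta$ is a local minimum of $L(\cdot,\eta)$ on $\mathbb R^a$.*

We use this to change the slopes of $\sigma_1$ while keeping its values. Entries of $Z_1$ that coincide must receive the same slope, and the subspaces $E(\eta)$ serve to handle these ties.

Given a local minimum, partition the positions $(i,j)$ of $Z_1$ into classes of equal value. For a class $c$ with value $z_c$, put
$$s_c=\sigma_1'(z_c),\qquad \alpha_c=\sum_{(i,j)\in c}\frac{\partial\Psi}{\partial T_{ij}}(T,\vartheta).$$
For inputs $X'$, let $\mathcal W(X')$ be the linear space of weights $W'$ for which $A_1(X')W'$ is constant on each class. Let $\mathcal Z(X')$ be the linear space of the resulting vectors of class values. Call $(X',W',s')$ *balanced* if
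$$W'\in\mathcal W(X')\quad\text{and}\quad\sum_c\alpha_cs'_c\zeta_c=0\ \text{ for all }\zeta\in\mathcal Z(X'). \tag{4}$$
By stationarity, $(X,W,s)$ is balanced.

**Lemma 4.** *Let $m_0=2NH_1$, and fix $\gamma_m$ for $m\ge m_0$. For almost every $(X,\gamma_0,\dots,\gamma_{m_0-1})$, every local minimum $(W,\vartheta)$ has the following properties.*

*(a) Let $(X',W',s')$ be balanced and close enough to $(X,W,s)$. Then there are real coefficients $\gamma'$ such that $(W',\vartheta)$ is a local minimum for $(X',\gamma')$, with the same matrix $T$ and with slope $s'_c$ on each class $c$.*

*(b) For every $X'$ near $X$ there is a balanced triple $(X',W',s')$, and it can be chosen to tend to $(X,W,s)$ as $X'\to X$.*

### 3.3 Rank of the error matrix

Say that the patches are in *general position* if, for every forest on $\{1,\dots,N\}$ with at most $D-1$ edges, the differences $\bar u_i-\bar u_{i'}$ along its edges are linearly independent.

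**Lemma 5.** *(a) For almost every $X$ the patches are in general position, even if they overlap.*

*(b) Assume general position. If Eq. (3) holds with $\dim\mathcal V\ge2$, then the subspace*
$$\Bigl\{\delta\in\mathbb R^N:\ \sum_i\pi_i\delta_iu_i=0\ \text{ for all }\pi\in\mathcal V\Bigr\}$$
*has codimension at least $D+1$.*

For a nonconstant unit, Lemma 4 allows the slopes to move in a space of codimension at most $D$, whatever ties are present. Comparison with Lemma 5 leads to the main result.

**Theorem 6.** *Fix the architecture, the loss and the labels. For almost every $(X,\gamma)$, every local minimum of $L$ at which $\kappa_q\ge1$ for all hidden layers satisfies*
$$\kappa_1\cdot\operatorname{rank}R\le1. \tag{5}$$

No condition on the upper layers is needed if the first layer is also connected directly to the output, as in the networks of [12]. Let $T_\nu\in\mathbb R^{|S_1|H_1}$ be the first-layer output for sample $\nu$.

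**Theorem 7.** *Let $f_\nu=g(T_\nu;\vartheta')+V^T(T_\nu,1)$, where $g$ is any real analytic map and $W,\vartheta',V$ are trained. Define $\kappa_1$ with respect to the dense layer $V$. For almost every $(X,\gamma)$, every local minimum satisfies Eq. (5).*

In classification there are finitely many labelings, so one null set serves for all of them. For the square error, both theorems also hold for almost every $(X,Y,\gamma)$, where $Y$ is the matrix of labels.

## 4 Landscape of overparameterized networks

### 4.1 Convolutional networks

If $\kappa_1\ge2$, then Eq. (5) forces $R=O$. For a convex loss, each $f_\nu$ then minimizes $\ell(y_\nu,\cdot)$. Proposition 1 therefore gives the following.

**Corollary 8.** *Let $\ell(y,\cdot)$ be convex, and suppose that*
$$(|O_2|-1)H_1\ge n|S_2|,\qquad |O_{q+1}|H_q\ge n|S_{q+1}|\quad(2\le q<J).$$
*For almost every $(X,\gamma)$, every local minimum of $L$ is global and has $R=O$. For the model of Theorem 7, the single condition $(|S_1|-1)H_1\ge n$ suffices.*

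With one convolutional layer and a dense scalar output, the condition is $(|S_1|-1)H_1\ge n$. This network has $(|S_1|+D)H_1+1$ parameters, and at least $n$ parameters are needed to fit a set of labels of positive measure. Up to rounding, the required width is thus within a factor
$$\frac{|S_1|+D}{|S_1|-1}$$
of the smallest width at which interpolation is possible. For $28\times28$ images with one channel and $5\times5$ filters, the factor is $602/575<1.05$.

### 4.2 Fully connected networks

**Corollary 9.** *Consider a fully connected network of any depth with at least $n$ units in each hidden layer. For almost every $(X,\gamma)$, every local minimum has $\operatorname{rank}R\le1$. In particular:*

*(i) The softmax cross-entropy with $M\ge3$ classes has no local minimum.*

*(ii) For the square error $\|y-f\|^2/2$, every local minimum fits the labels exactly in $M-1$ orthogonal output directions. Its error is at most $\|\bar Y\|_{\rm op}^2/2$, where $\bar Y$ is the label matrix with centered columns.*

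For (i), each row of $R$ has one negative entry, at the label, and $M-1\ge2$ positive entries. Rows with different labels are therefore not parallel. If all labels agree, the gradient of the output bias is nonzero.

For (ii), stationarity of the last layer gives $Z_J^TR=O$ and $\mathbf 1^TR=0$. Since $R=Z_J-Y$ has rank at most one,
$$\|R\|_F^2=-\langle\bar Y,R\rangle\le\|\bar Y\|_{\rm op}\|R\|_F.$$
For balanced one-hot labels, the resulting bound is $1/(M-1)$ times the error of the best constant predictor.

## 5 Discussions

### 5.1 Minima with errors of rank one

The rank bound in Corollary 9 cannot be lowered to zero, and three classes cannot be replaced by two. This follows from the replication construction of [4, 5], which is stable under our perturbation.

**Proposition 10.** *Consider fully connected networks with one hidden layer, $\sigma=\tanh$, and any input dimension. Take the square error with any $M$, or the two-class logistic loss with labels in $\{0,1\}$. There are $n$, labels, a nonempty open set of inputs and $\varepsilon>0$ such that $L$ has a non-global local minimum for all these inputs, all $\gamma$ and all $H_1\ge n$.*

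### 5.2 Additional remarks

**Role of the assumptions.** The labels are fixed before the null set is removed. They cannot in general be chosen afterwards, as they are in the constructions of [1]. The theorems concern smooth activations. For ReLU, inactive units embed any minimum as a minimum at every larger width [5, Theorem 9].

**What is not proved.** The results hold for almost every $\gamma$, however small $\varepsilon$ is. They do not decide the particular value $\gamma=0$. The upper activations may be perturbed independently of $\sigma_1$, but the proof does not cover using the same $\gamma$ in every layer. Degenerate saddle points are not excluded, and no convergence of gradient descent is asserted.

## 6 Conclusions

For a generic smooth activation, a local minimum that is redundant in every hidden layer can keep a nonzero error in only one situation: the error matrix has rank one and the first layer has redundancy one. The classical minima obtained by unit replication are of this kind. Weight sharing rules out this situation, and so does classification with three or more classes. In both cases overparameterization removes all spurious local minima, at any depth. Proving the same for deep networks with an unperturbed activation is a natural next problem.

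# Supplements

## A Proof of Lemma 2

For $c\in\mathbb R^{O_q}$ and $g\in\mathbb R^{n\times S_q}$, define $c*g\in\mathbb R^{n\times S_{q-1}}$ by
$$(c*g)_{\nu,p'}=\sum_{\rho_qp+o=p'}c_o\,g_{\nu,p}.$$
For each $\nu$, these are the coefficients of the product of the Laurent polynomials $\sum_oc_o\omega^o$ and $\sum_pg_{\nu,p}\omega^{\rho_qp}$. Hence $c*g\ne0$ whenever $c\ne0$ and $g\neq0$.

Let $Z_{q,i}$ and $\Delta_{q,i}$ be the $i$-th columns of $Z_q$ and $\partial L/\partial Z_q$. Let $w^q_{il}\in\mathbb R^{O_q}$ be the filter from unit $i$ of layer $q-1$ to unit $l$ of layer $q$. With $\odot$ the entrywise product, back-propagation reads
$$\Delta_{q-1,i}=\sigma'_{q-1}(Z_{q-1,i})\odot\sum_lw^q_{il}*\Delta_{q,l},\qquad \nabla_{w_i}L=A_1^T\Delta_{1,i}. \tag{6}$$

**Definition of $\mathcal V$.** In each hidden layer choose a unit $j_q$ with $\dim K_{q,j_q}=\kappa_q$, and put $j=j_1$. For $2\le q<J$, fix a nonzero $c_q\in K_{q,j_q}$. For $e\in\mathbb R^M$ and $c_1\in K_{1,j}$, set
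$$g_J=Re,\qquad g_q=\sigma_q'(Z_{q,j_q})\odot(c_q*g_{q+1})\quad(2\le q<J),\qquad \pi(e,c_1)=c_1*g_2.$$
Let $\mathcal V$ be the span of the vectors $\pi(e,c_1)$. All these objects are computed from $(T,\vartheta)$.

The map $\pi$ is bilinear. Since $\sigma_q'>0$ for $q\geq2$, it is nonzero whenever $Re\ne0$ and $c_1\ne0$. Fixing either argument gives
$$\dim\mathcal V\ge\max(\kappa_1,\operatorname{rank}R)\ge2.$$

**Derivation of Eq. (3).** Lift each $c_q$ to a vector $\hat c_q\in\ker A_{q+1}$. For $1\le q\le J-2$, add $\tau_q\hat c_q$ to column $j_{q+1}$ of $W_{q+1}$. Add $\tau_{J-1}\hat c_{J-1}e^T$ to $W_J$. By induction on the layer, no $Z_q$ changes. For small $\tau$ the new point is therefore a local minimum, and $\nabla_{w_j}L=0$ there.

By Eq. (6), this gradient is a polynomial in $\tau$, so all its coefficients vanish. Downward induction in Eq. (6) shows that, for $2\le q<J$, the coefficient of $\tau_q\cdots\tau_{J-1}$ in $\Delta_{q,j_q}$ is $g_q$. The coefficient of $\tau_1\cdots\tau_{J-1}$ in $\nabla_{w_j}L$ is then
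$$A_1^T\bigl(\sigma_1'(Z_{1,j})\odot\pi(e,c_1)\bigr).$$
This proves Eq. (3). No condition on $X$ or on the sign of $\sigma_1'$ was used. ∎

## B Proofs of Lemmas 3 and 4

### B.1 Proof of Lemma 3

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following standard facts [3].

- Semialgebraic sets are definable, as are restrictions to bounded cubes of functions analytic on the whole space. Boolean operations and projections preserve definability.
- A definable set has finitely many connected components, each connected by piecewise $C^1$ paths.
- If $G\subset\mathbb R^b$ is definable, then $\overline G\setminus G$ has measure zero.
- Let a definable subset of $\mathbb R^b\times\mathbb R$ have finite fibers over $\mathbb R^b$. Then, up to a null set, its projection is a finite union of open definable cells. Over each cell the set consists of the graphs of finitely many continuous definable functions $\phi_1<\phi_2<\cdots$.

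By taking a countable union of null sets, it suffices to treat pairs in a bounded open cube $Q\times Q'$. The set $C$ of $E$-stationary pairs in this cube is definable.

Fix $\eta$. A piecewise $C^1$ path in the fiber $C_\eta$ has velocity in $E(\eta)$, so $L(\cdot,\eta)$ is constant along it. Thus $L(\cdot,\eta)$ takes finitely many values on $C_\eta$. Apply the last fact to
$$\{(\eta,L(\theta,\eta)):(\theta,\eta)\in C\}.$$
For each resulting cell $\Omega$, each $\phi_i$, and each open ball $B\subset Q$ with rational center and radius, define
$$G=\{\eta\in\Omega:\ L(\theta,\eta)<\phi_i(\eta)\text{ for some }\theta\in B\}.$$
Discard the countably many null sets $\overline G\setminus G$, and the null part of the projection outside the cells.

Let $\eta_0\in Q'$ be a remaining point, and let $\theta_0\in Q\cap E(\eta_0)$ be a local minimum. Then $(\theta_0,\eta_0)\in C$, so $L(\theta_0,\eta_0)=\phi_i(\eta_0)$ for some cell and some $i$. Choose a rational ball $B\ni\theta_0$ on which $L(\cdot,\eta_0)\ge\phi_i(\eta_0)$. Then $\eta_0\notin G$, and hence $\eta_0\notin\overline G$. Consequently
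$$L(\theta,\eta)\ge\phi_i(\eta)\qquad\text{for all }\theta\in B\text{ and all }\eta\text{ near }\eta_0. \tag{7}$$

An $E$-stationary pair near $(\theta_0,\eta_0)$ has value $\phi_{i'}(\eta)$ for some $i'$. Continuity and the strict ordering of the functions force $i'=i$. By Eq. (7), $\theta$ minimizes $L(\cdot,\eta)$ on $B$. ∎

### B.2 Proof of Lemma 4

The error is analytic in $\theta=(W,\vartheta)$ and $\eta=(X,\gamma_0,\dots,\gamma_{m_0-1})$, where these coefficients now range over all real values. For each of the finitely many partitions of the positions of $Z_1$, apply Lemma 3 with
$$E(\eta)=\{(W,\vartheta):W\in\mathcal W(X)\},$$
and discard the resulting null set.

For each partition, the dimensions of $\mathcal W(X)$ and of all coordinate projections of $\mathcal Z(X)$ are integer-valued semialgebraic functions of $X$. After discarding another null set, they are locally constant. These subspaces then vary continuously, since kernels and images of continuous families of linear maps of constant rank do so.

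Now take a local minimum with its own partition. Note that $W\in\mathcal W(X)$.

**(a)** Let $z_c'$ be the class values of $A_1(X')W'$. They are close to the $z_c$, so they are distinct, and there are at most $m_0/2$ of them. Since $h'>0$, Hermite interpolation by a polynomial in $h$ of degree less than $m_0$ corrects $\sigma_1$ to a function $\tilde\sigma_1$ with
$$\tilde\sigma_1(z'_c)=\sigma_1(z_c),\qquad\tilde\sigma_1'(z'_c)=s'_c.$$
Take the correction of minimal degree. It tends to zero as $(X',W',s')\to(X,W,s)$, so the coefficients $\gamma'$ of $\tilde\sigma_1$ tend to $\gamma$.

At the new point $(T,\vartheta)$ is unchanged. By Eq. (2), the gradient in $\vartheta$ is still zero and the $\alpha_c$ are unchanged. The derivative of $L$ along an element of $\mathcal W(X')$ with class values $\zeta$ is $\sum_c\alpha_cs'_c\zeta_c$, which vanishes by Eq. (4). The new pair is thus $E$-stationary, and Lemma 3 shows that it is a local minimum.

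**(b)** Let $W'$ be the orthogonal projection of $W$ on $\mathcal W(X')$. Let $\mathcal Z_+(X')$ be the projection of $\mathcal Z(X')$ on the coordinates with $\alpha_c\ne0$. Let $\beta'$ be the orthogonal projection of $(\alpha_cs_c)_{\alpha_c\ne0}$ on $\mathcal Z_+(X')^\perp$. Put $s'_c=\beta'_c/\alpha_c$ if $\alpha_c\ne0$, and $s'_c=s_c$ otherwise.

This triple is balanced and depends continuously on $X'$. At $X'=X$ it equals $(X,W,s)$. ∎

## C Proof of Lemma 5

**(a)** Fix a forest with $l\le D-1$ edges. Its signed incidence matrix $B\in\mathbb R^{l\times N}$ has rank $l$. Let $\bar U$ be the matrix with rows $\bar u_i$. The minors of $B\bar U$ are polynomials in $X$, so it suffices to find one $X$ with $\operatorname{rank}B\bar U=l$.

Take parameters $\beta_r\in\mathbb R^n$, $\mu_r\in\mathbb R^{H_0}$ and $\omega_r\in(0,\infty)^k$ for $1\le r\le l$, and set
$$a^0_{\nu,p,i}=\sum_{r=1}^l\beta_{r,\nu}\,\omega_r^{\,p}\,\mu_{r,i}.$$
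Then $\bar U=\sum_rb_rd_r^T$, where
$$b_r=(\beta_{r,\nu}\,\omega_r^{\rho_1p})_{\nu,\,p\in S_1},\qquad d_r=(\omega_r^{\,o}\,\mu_{r,i})_{o\in O_1,\,i}.$$

The coordinates of $b_r$ are distinct Laurent monomials in the parameters, so its possible values span $\mathbb R^N$. Likewise, those of $d_r$ span $\mathbb R^{D-1}$. Hence $Bb_1,\dots,Bb_l$ are independent for some choice of parameters, and $d_1,\dots,d_l$ are independent for some choice. By analyticity both hold for almost every choice, and then $B\bar U$ has rank $l$.

**(b)** General position, applied to stars, shows that any $D$ or fewer of the $u_i$ are independent. Take independent $\pi,\pi'\in\mathcal V$, and put $v_i=(\pi_i,\pi_i')\in\mathbb R^2$. Since $\sigma_1'>0$, Eq. (3) shows that $\pi$ has at least $D+1$ nonzero entries. The $v_i$ span $\mathbb R^2$. We can therefore choose a set $I$ of $D+1$ indices on which the $v_i$ are nonzero and not all parallel.

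The vectors $u_i$, $i\in I$, satisfy a relation $\sum\lambda_iu_i=0$ that is unique up to scale, and every $\lambda_i$ is nonzero. Suppose that $\sum_{i\in I}\delta_i\,v_i\otimes u_i=0$. Applying uniqueness to each of the two coordinates gives $\delta_iv_i=\lambda_ie$ for a single $e\in\mathbb R^2$. If $e\ne0$, all these $v_i$ would be parallel. Hence $e=0$ and $\delta_i=0$ for $i\in I$.

The map $\delta\mapsto\sum_{i=1}^N\delta_i\,v_i\otimes u_i$ thus has rank at least $D+1$. Its kernel contains the subspace in the statement. ∎

## D Proofs of Theorems 6 and 7

### D.1 Proof of Theorem 6

We first check measurability. The set of $(\theta,X,\gamma)$ for which $\theta$ minimizes $L$ on the ball of radius $1/r$ around itself is closed. The conditions on $\kappa_q$ and $\operatorname{rank}R$ are finite Boolean combinations of equations between minors and zero. The counterexamples therefore form a countable union of compact sets, and so does their projection to $(X,\gamma)$. For the square error, the same holds with $Y$ as a further variable.

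By Fubini's theorem we may fix $\gamma_m$ for $m\ge m_0$. Discard the null sets of Lemmas 4 and 5(a).

Suppose that a local minimum has $\kappa_q\ge1$ for all hidden layers and $\kappa_1\operatorname{rank}R\ge2$. Take $j$ and $\mathcal V$ from Lemma 2, and let $c(i)$ be the class of the position $(i,j)$. The minima produced by Lemma 4(a) have the same $(T,\vartheta)$, so Lemma 2 applies to them with the same $j$ and $\mathcal V$. Hence every balanced triple near $(X,W,s)$ satisfies
$$\sum_{i=1}^N\pi_i\,s'_{c(i)}\,u_i(X')=0\qquad\text{for all }\pi\in\mathcal V. \tag{8}$$
Write $w_j=(\bar w,b)$, where $b$ is the bias.

**Case 1: $\bar w=0$.** All the $c(i)$ are the same class, and its slope is positive. By Lemma 4(b) and Eq. (8), $\sum_i\pi_iu_i(X')=0$ for all $X'$ near $X$. The first coordinates of the $N$ patches are $N$ distinct entries of $X'$. Therefore $\pi=0$ for all $\pi\in\mathcal V$, a contradiction.

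**Case 2: $\bar w\ne0$.** The map $i\mapsto c(i)$ divides $\{1,\dots,N\}$ into the level sets of $w_j\cdot u_i$. Choose a spanning tree on each level set, and let $l$ be the total number of edges. All differences along these edges are orthogonal to $\bar w$. General position therefore forces $l\le D-2$, and shows that the differences are independent. Thus the space
$$\Xi=\{\xi\in\mathbb R^D:\ \xi\cdot u_i\text{ is constant on each level set}\}$$
has dimension $D-l$.

Choose a set $I$ containing one index from each level set. Let $\mathcal S$ be the space of $\delta\in\mathbb R^N$ that are constant on each level set and satisfy
$$\sum_{i\in I}\alpha_{c(i)}\,\delta_i\,(\xi\cdot u_i)=0\qquad\text{for all }\xi\in\Xi. \tag{9}$$
Its codimension in $\mathbb R^N$ is at most $l+(D-l)=D$.

For small $\delta\in\mathcal S$, put $s'_{c(i)}=s_{c(i)}+\delta_i$, and leave the slopes of all other classes unchanged. Take an element of $\mathcal W(X)$ with class values $\zeta$. Its $j$-th column $\xi$ lies in $\Xi$, and $\zeta_{c(i)}=\xi\cdot u_i$. Eq. (9) then gives $\sum_c\alpha_c(s'_c-s_c)\zeta_c=0$, so $(X,W,s')$ is balanced.

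Subtracting Eq. (8) for $s$ from Eq. (8) for $s'$ gives $\sum_i\pi_i\delta_iu_i=0$ for all $\pi\in\mathcal V$. By linearity this holds for every $\delta\in\mathcal S$. Since $\mathcal S$ has codimension at most $D$, this contradicts Lemma 5(b). ∎

### D.2 Proof of Theorem 7

The error again has the form (2), so Lemmas 4 and 5 apply unchanged. Only Lemma 2 needs to be replaced.

Let $A$ have rows $(T_\nu,1)$, and choose a unit $j$ with $\dim K_{1,j}=\kappa_1$. For $c\in K_{1,j}$ with lift $\hat c\in\ker A$, and for $e\in\mathbb R^M$, replace $V$ by $V+\tau\hat ce^T$. This leaves the outputs unchanged, so $\nabla_{w_j}L$ vanishes for small $\tau$. Its coefficient of $\tau$ is the left side of Eq. (3) with $\pi_{\nu,p}=(Re)_\nu c_p$.

These vectors span a space of dimension $\kappa_1\operatorname{rank}R$ that is determined by $(T,\vartheta',V)$. If this dimension is at least two, Section D.1 gives a contradiction. ∎

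## E Proof of Proposition 10

**A minimum with one unit.** Take $M=1$ and $u=(x,1)$. Consider the network $v\,\sigma_1(w\cdot u)+b$, with error $L^{(1)}$, and define
$$G(v,w,b)=\sum_\nu R_\nu\,\sigma_1''(w\cdot u_\nu)\,u_\nu u_\nu^T.$$
Start from $\gamma=0$, $v=1$, $b=0$ and $w\cdot u=x^{(1)}$, the first coordinate of $x$. Put $t=\tanh x^{(1)}$, and write $u^{(i)}$ for the coordinates of $u$. Since $t$ is transcendental over the polynomials in $x$, the functions
$$1,\qquad t,\qquad (1-t^2)u^{(i)},\qquad t(1-t^2)u^{(i)}u^{(i')}\quad(i\le i')$$
are linearly independent. Choose inputs on which their evaluation matrix is invertible. There is then a vector $r$ that is orthogonal to the evaluations of the first three groups and satisfies
$$\sum_\nu r_\nu\tanh''(x_\nu^{(1)})\,u_\nu u_\nu^T=I_D.$$

Choose labels so that $R=\lambda r$, with $\lambda>0$ small. For the logistic loss $\log(1+e^f)-yf$, we temporarily allow labels in $(0,1)$. The point is stationary for $L^{(1)}$, and its Hessian is a positive definite Gram matrix plus $O(\lambda)$. It is thus a nondegenerate local minimum with $v>0$ and $G\succ0$. Such a minimum persists under small changes of the inputs and labels, and under changes of the activation that are $C^2$-small on compact sets.

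For the logistic loss, replace the labels by nearby fractions $k_\nu/m$. Then replace each sample by $m$ copies, with $k_\nu$ of them labeled $1$ and the rest labeled $0$. This only multiplies the error by $m$.

For either loss we now have fixed labels, an open set of inputs and $\varepsilon>0$ such that a minimum $(v_*,w_*,b_*)$ with the above properties exists for every $\gamma$. Shrink the open set so that the inputs are distinct.

**Replication.** Following [4, 5], embed this minimum by $v_j=v_*/H_1$ and $w_j=w_*$. For a nearby parameter, put
$$v=\sum_jv_j,\qquad w=\frac1v\sum_jv_jw_j,\qquad \xi_j=w_j-w.$$
Then $\sum_jv_j\xi_j=0$. The output therefore differs from that of the one-unit network $(v,w,b)$ by
$$\tfrac12\sigma_1''(w\cdot u)\sum_jv_j(\xi_j\cdot u)^2+O\Bigl(\sum_j\|\xi_j\|^3\Bigr).$$
By convexity of the loss,
$$L\ge L^{(1)}(v,w,b)+\tfrac12\sum_jv_j\,\xi_j^TG(v,w,b)\,\xi_j-O\Bigl(\sum_j\|\xi_j\|^3\Bigr).$$
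Near the embedded point the right side is at least $L^{(1)}(v_*,w_*,b_*)$, so that point is a local minimum. Its error is positive, because $G\succ0$ implies $R\ne0$.

**The minimum is not global.** Choose a direction along which the inputs have distinct coordinates $\zeta_\nu$. Suppose that $\sum_\nu c_\nu\sigma_1(\tau\zeta_\nu+b)=0$ for all $\tau$ and $b$. Differentiating $m$ times at $\tau=0$ gives $\sigma_1^{(m)}(b)\sum_\nu c_\nu\zeta_\nu^m=0$. Since $\sigma_1$ is not a polynomial, the Vandermonde determinant gives $c=0$.

The output vectors of single hidden units thus span $\mathbb R^n$, and $\inf L=0$ when $H_1\ge n$.

For the square error with $M>1$, append zero labels, output weights and output biases. The added terms of $L$ are nonnegative and vanish at the embedded point, so it remains a non-global local minimum. ∎
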